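# An SNR Wall and a Latency Limit for Wireless Networked Control with Redundant Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant actuators and links are a natural way to make wireless control more reliable. We determine how much this redundancy can achieve. A stabilizable linear plant with spectral radius $\varrho>1$ and bounded disturbances is driven by $K$ actuators, which neither observe the plant nor communicate with each other. Each receives codewords of length $n$ over its own complex additive white Gaussian noise (AWGN) link, under a per-codeword power constraint and with noiseless feedback after each codeword. Encoders and decoders are otherwise arbitrary. We prove that mean-square stabilization has two sharp thresholds in the per-link signal-to-noise ratio (SNR). Below $\frac12\ln\varrho$, no number of actuators stabilizes the plant at any latency, although the total capacity is unbounded in $K$. Above $2\ln\varrho$, a fixed number of actuators suffices at every latency. Strictly inside the 6 dB interval between these values, the required number of actuators is finite but exponential in $n$, so the largest tolerable latency is of order $\ln K$. Neither limit is present if the links are decoded jointly.

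## I. Introduction

In a wireless networked control system (WNCS), longer codewords make commands more reliable, but the plant evolves while they are being sent. A basic question is whether a system can be stabilizable at low latency and yet impossible to stabilize at high latency.

Data-rate theorems [1], [2] take the rate and loss process of the link as given. Liu, Nair, Li, Nesic, Vucetic and Poor [3] coupled these parameters to the blocklength $n$ through finite-blocklength information theory [4]. They asked when the stability region is $n$-bounded, and found that any latency is tolerable above a certain SNR. Their model has a scalar plant, one actuator and perfect error detection. Their threshold also applies the normal approximation at exponentially small error probabilities, where its accuracy is not guaranteed.

For unrestricted codes and a single decoder, Sahai and Mitter related stabilization to anytime reliability [5], [6]. Sahai bounded this reliability and attained the bound for several classes of channels, even with delayed feedback [7]. Multiple controllers or actuators have been studied over rate-limited links [8], linear networks [9] and erasure links [10]. Gaussian networks and sensor redundancy are treated in [11], [12]. We are not aware of an earlier SNR or latency threshold for arbitrary actuators that decode noisy links separately.

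In this paper, we answer the $n$-boundedness question of [3] when any number of actuators may be deployed. We allow vector plants, and use neither a normal approximation nor an error-detection assumption. Write $\gamma$ for the per-link SNR. For separate decoders under a per-codeword power constraint, the contributions are the following.

- **An SNR wall.** Mean-square stabilization is impossible for every $K$ and $n$ if $\gamma<\frac12\ln\varrho$. It is possible for every $n$, with enough actuators, if $\gamma>\frac12\ln\varrho$. We also locate the wall for discrete memoryless links with finite maximal divergence.
- **A latency limit.** Every stabilizing scheme satisfies $K\ge\varrho^{2n}Q(\sqrt{2n\gamma})$. Hence, for $\frac12\ln\varrho<\gamma<2\ln\varrho$ and large $K$, the set of admissible latencies is nonempty and bounded. *Latency can therefore decide stabilizability even for a known linear plant, memoryless links and unlimited computation.*
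- **The threshold for latency tolerance.** If $\gamma>2\ln\varrho$, one value of $K$ works for all $n$.

We do not classify the two boundary values of $\gamma$, and we do not determine the exact region for a given small $K$.

Sec. II gives the model. Sec. III states the main theorem and the two converses. Secs. IV and V construct the matching schemes. Sec. VI treats other channels and an example, and Sec. VII concludes.

*Notation:* $|\cdot|$ is the maximum norm or its induced matrix norm, and $\|\cdot\|$ is the Euclidean norm. $Q$ is the standard Gaussian tail function, and $y_i^k=(y_{i,1},\dots,y_{i,k})$. The letter $C$ denotes finite constants that do not depend on time. Symbols introduced within a construction or proof are local to it.

## II. System Model

### A. Dynamic Plant System

The plant is

$$x_{t+1}=Ax_t+B\sum_{i=1}^K u_{i,t}+w_t,\qquad x_t\in\mathbb R^d, \tag{1}$$

where $u_{i,t}$ is the input of actuator $i$. The pair $(A,B)$ is stabilizable, and $A$ has spectral radius $\varrho>1$. We put

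$$\alpha\triangleq2\ln\varrho .$$

The initial state satisfies $|x_0|\le x_{\max}$, where $x_{\max}>0$. The disturbance is a random process with $|w_t|\le w_{\max}$. Its law does not depend on $x_0$, and it may be identically zero.

### B. Communications Through AWGN Backward Channels

As in [3], a link carries one complex symbol per plant step. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. At time $(k-1)n$ the controller selects a codeword $c_{i,k}$ for each link. At time $kn$ actuator $i$ has received

$$y_{i,k}=c_{i,k}+z_{i,k},\qquad \|c_{i,k}\|^2\le2n\gamma. \tag{2}$$

The vectors $z_{i,k}$ are independent and standard Gaussian, and are independent of the disturbance. Every codeword must satisfy the constraint in (2), which is the maximal power constraint of [4].

### C. Coding and Control

A scheme consists of Borel maps

$$c_{i,k}=\mathcal E_{i,k}\big(x_0,\dots,x_{(k-1)n},\,y_1^{k-1},\dots,y_K^{k-1}\big),\qquad u_{i,t}=\mathcal D_{i,t}\big(y_i^{\lfloor t/n\rfloor}\big). \tag{3}$$

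All maps may also depend on a shared random seed that is independent of everything else.

**Remark 1.** The controller sees the state and all past channel outputs, whereas each actuator sees only its own link. The converses therefore also cover weaker feedback, and the broadcast of one codeword to all actuators. Our constructions use only finitely many feedback bits per codeword.

## III. Stability Region of the WNCS

**Definition 1 (Stability region).** The region $\mathcal S$ consists of the pairs $(n,K)$ for which some scheme achieves

$$\limsup_{t\to\infty}\mathsf E|x_t|^2<\infty\quad\text{whenever }|x_0|\le x_{\max}.$$

Let $K^*(n)=\inf\{K:(n,K)\in\mathcal S\}$ and $n^*(K)=\sup\{n:(n,K)\in\mathcal S\}$, with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

Since actuators can be left idle, $(n,K)\in\mathcal S$ exactly when $K\ge K^*(n)$.

**Theorem 1.** Consider the system (1)–(3).

1. If $\gamma<\alpha/4$, then $\mathcal S$ is empty.
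2. If $\alpha/4<\gamma<\alpha$, then $K^*(n)<\infty$ for every $n$, and
$$\alpha-\gamma\le\liminf_{n\to\infty}\frac{\ln K^*(n)}n\le\limsup_{n\to\infty}\frac{\ln K^*(n)}n\le8\alpha .$$
Consequently $n^*(K)<\infty$ for every $K$, and $n^*(K)=\Theta(\ln K)$ as $K\to\infty$.
3. If $\gamma>\alpha$, then $\sup_nK^*(n)<\infty$.

Both converses start by reducing stabilization to estimation by a sum of separate decoders.

**Lemma 1.** Let $p>0$, and suppose that a scheme achieves $\limsup_t\mathsf E|x_t|^p<\infty$ whenever $|x_0|\le x_{\max}$. Take $x_0$ uniform on $\{\pm x_{\max}\}^d$ and put $S=(x_0,w_0,w_1,\dots)$. For every large $T$, there are a deterministic encoder, a real function $X$ of $S$, and real Borel functions $g_i$ such that $\Delta\triangleq X+\sum_i g_i(y_i^T)$ satisfies

$$\mathsf E|\Delta|^p\le C\varrho^{-pnT},\qquad \Pr[|X-s|\ge1]\ge\tfrac12\quad\forall s\in\mathbb R. \tag{4}$$

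Each codeword is a function of $S$ and the earlier outputs.

*Proof.* The initial state takes finitely many values, so $\mathsf E|x_{nT}|^p\le C$ for large $T$. For each such $T$, fix a value of the seed for which this bound still holds. By linearity, $x_{nT}$ is the sum of $A^{nT}x_0$, a function of the disturbance, and one function of $y_i^T$ for each $i$.

Some entry $(A^{nT})_{jl}$ has modulus at least $\varrho^{nT}/d$. Let $\Delta$ be the $j$th coordinate of $x_{nT}$ divided by $x_{\max}\varrho^{nT}/d$, and let $X$ collect the terms due to $x_0$ and the disturbance. Reversing the $l$th sign of $x_0$ changes $X$ by at least $2$, which gives the second inequality. The last assertion follows by substituting (1) into (3). ∎

**Proposition 1 (Latency limit).** Let $\epsilon_n=Q(\sqrt{2n\gamma})$. If $(n,K)\in\mathcal S$, then

$$\varrho^{2n}\le1+K\,\frac{1-\epsilon_n}{\epsilon_n}\le\frac K{\epsilon_n}. \tag{5}$$

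*Proof.* See Appendix A. ∎

The middle expression in (5) is the classical mean-square threshold for $K$ memoryless actuators behind independent erasure links with loss probability $\epsilon_n$; compare the second-moment control capacity of [13]. Here it bounds decoders with soft information and unlimited memory. It grows only linearly in $K$.

**Proposition 2 (SNR wall).** Suppose that, for some $n$, $K$ and $p>0$, a scheme achieves $\limsup_t\mathsf E|x_t|^p<\infty$ whenever $|x_0|\le x_{\max}$. Then

$$p\ln\varrho\le4\gamma. \tag{6}$$

*Proof.* See Appendix B. ∎

Informally, some actuator is the last one whose contribution can still be changed. Noise on that one link can mislead it when it is too late for the others to compensate.

*Proof of Theorem 1.* Part 1 is Proposition 2 with $p=2$. Since $\ln\epsilon_n=-n\gamma+O(\ln n)$, Proposition 1 gives the lower bound in part 2. Finiteness and the upper bound are Proposition 3 below, and inverting the two bounds gives the claims about $n^*(K)$. Part 3 is Proposition 4 below. ∎

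**Remark 2.** Both limits are caused by separate decoding. A decoder that hears all links can average $r$ copies of a codeword and obtain SNR $r\gamma$. By part 3, for any $\gamma>0$, a fixed number of jointly decoded links therefore suffices at every latency.

**Remark 3.** The two constants are familiar from point-to-point communication with feedback. The best fixed-length error exponent for two messages under a peak energy constraint is $\gamma$ [14], while $4\gamma$ is the zero-rate exponent of sequential signaling under a peak power constraint [15]. In Theorem 1, the first governs latency tolerance and the second governs stabilizability itself.

## IV. Stabilization Above the Wall

### A. A Fully Actuated Equivalent

Both constructions use the following reduction. Choose $F$ such that $A+BF$ is Schur stable. Actuator $i$ stores a vector $\hat x_{i,t}$, initially zero, and applies $u_{i,t}=F\hat x_{i,t}$. After codeword $k$ it chooses a *correction* $v_{i,k}\in\mathbb R^d$. Its update is

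$$\hat x_{i,t+1}=(A+BF)\hat x_{i,t}-\sum_{k\ge1}v_{i,k}\mathbf 1\{t+1=kn\}.$$

Put $\tilde x_t=x_t-\sum_i\hat x_{i,t}$ and $\xi_k=\tilde x_{kn}$. Then

$$\xi_k=A^n\xi_{k-1}+\omega_k+\sum_iv_{i,k},\qquad|\omega_k|\le\Omega, \tag{7}$$

where $\omega_k$ is the accumulated disturbance and $\Omega>0$ depends on $n$. Through feedback, the controller knows $\xi_{k-1}$ when it selects the $k$th codewords.

Between corrections $\tilde x_{t+1}=A\tilde x_t+w_t$, and at all times $x_{t+1}=(A+BF)x_t-BF\tilde x_t+w_t$. It therefore suffices to bound the second moment of $\tilde x$ at the correction times.

### B. Construction of the Zooming Actuators

Assume $\alpha<4\gamma$. Choose $\varrho<a_1<a_2$, $0<\nu<\mu<\sqrt{2\gamma}$ and $\eta\in(0,1)$ such that

$$(\mu+\nu)^2/2\ge(2+\eta)\ln a_2 .$$

This is possible with $a_2$ arbitrarily close to $\varrho$. Define $\vartheta\in(0,1)$ by $a_1=a_2^{1-\vartheta}$, and put

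$$G=a_2^n,\qquad K=\lceil G^{16}\rceil,\qquad J=6/\vartheta .$$

We first take $n$ large, so that $|A^n|\le G^{1-\vartheta}$. All estimates below are uniform in the current state and in $\Omega$.

Actuator $i$ has a gain $h_i$, initially $h_{\min}=\Omega/(G^2\sqrt K)$. The gain follows a zooming rule as in [3], [16], but the direction of zoom is commanded by the controller.

*Real parts.* All $n$ real parts equal $+\mu$ for the command *up*, or $-\mu$ for *down*. If their received average is at least $\nu$, the next gain is $Gh_i$. Otherwise it is $\max\{h_i/G,h_{\min}\}$. Hence

$$\Pr[\text{down is read as up}]\le G^{-2-\eta},\qquad\Pr[\text{up is missed}]\to0\ \text{ as }n\to\infty. \tag{8}$$

*Imaginary parts.* Form $d$ disjoint groups of $\lfloor n/d\rfloor$ symbols, and set any remaining imaginary parts to zero. Group $j$ repeats the value $\phi_j/\sqrt{\lfloor n/d\rfloor}$, where $|\phi_j|\le1$. Let $\sigma_i\in\{\pm1\}^d$ consist of the signs of the received group sums. Its $j$th coordinate has mean $1-2Q(\phi_j)$, so the controller can place $\mathsf E\sigma_i$ anywhere in $[-\frac12,\frac12]^d$. The correction is $v_i=h_i\sigma_i$, using the gain before its update.

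For large $n$, every complex symbol has energy at most $2\gamma$. Each actuator feeds back its $d+1$ binary decisions.

*Control policy.* Given the current $\xi$ and gains, put

$$U=\sum_ih_i,\qquad W=\sum_ih_i^2,\qquad\tau=\max\Big\{\sqrt W,\frac{|\xi|}{G^2},\Omega\Big\},\qquad\ell=\frac{\tau}{G^2\sqrt K}.$$

Actuator $i$ is commanded up exactly when $h_i<\ell$. If $|A^n\xi|\le U/2$, the controller sets $\mathsf E\sigma_i=-A^n\xi/U$ for all $i$. Otherwise it sets $\mathsf E\sigma_i=0$.

### C. Stability Analysis

Define the *lag* of each actuator and a Lyapunov function by

$$\lambda_i=\max\Big\{1,\frac{\ell}{G^2h_i}\Big\},\qquad V=\tau^2\prod_{i=1}^K\lambda_i^{J/K}.$$

Primes denote values after one codeword, and probabilities are conditional on the past. Put $r=\tau'/\tau$. Let $\iota_i=1$ if actuator $i$ misses an up command, and $\iota_i=0$ otherwise.

*Gains.* An actuator commanded up has $h_i'\le G\ell$. By (8) and $h_{\min}\le\ell$, an actuator commanded down has $\mathsf E[h_i'^2]\le\ell^2+(G^{-2}+G^{-\eta})h_i^2$. Thus

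$$\mathsf EW'\le KG^2\ell^2+(G^{-2}+G^{-\eta})W\le3G^{-\eta}\tau^2. \tag{9}$$

Also, $\sqrt{W'}\le G\tau$ always.

*Lags.* After an up command, $h_i'\ge G^{1-2\iota_i}h_i$. After a down command, $h_i'\ge\ell/G$. Since $\ell'=r\ell$, in both cases

$$\lambda_i'/\lambda_i\le G^{2\iota_i}\max\{1/\lambda_i,\ r/G\}. \tag{10}$$

*A negligible event.* We always have $|\xi'|\le|A^n\xi|+\Omega+U$ and $U\le\sqrt K\tau$. For large $n$ this gives $r\le G^7$, and then (10) gives

$$V'\le G^{14+8J}V. \tag{11}$$

Write $\xi'=\bar\xi+\omega+\zeta$, where $\zeta=\sum_ih_i(\sigma_i-\mathsf E\sigma_i)$. Here $\bar\xi=0$ if $|A^n\xi|\le U/2$, and $\bar\xi=A^n\xi$ otherwise. Put $\varepsilon=\eta/(4J)$, and let $\mathcal B$ be the event that $|\zeta|>G\sqrt W$ or $\sum_i\iota_i>\varepsilon K$. For large $n$ the miss probability is at most $\varepsilon/2$, so Hoeffding's inequality gives

$$\Pr[\mathcal B]\le2d\,e^{-G^2/2}+e^{-K\varepsilon^2/2}. \tag{12}$$

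By (11), $\mathsf E[V'\mathbf 1_{\mathcal B}]=o(1)V$ as $n\to\infty$.

Outside $\mathcal B$, for large $n$,

$$\frac{|\xi'|}{G^2}\le\frac{|\bar\xi|}{G^2}+\frac{2\tau}G\le r_0\tau,\qquad r_0\triangleq2G^{1-\vartheta}\le G. \tag{13}$$

Hence $r\le G$ outside $\mathcal B$, and (10) gives

$$\frac{V'}V\le G^{\eta/2}\,r^2\prod_i\max\{1/\lambda_i,\ r/G\}^{J/K}, \tag{14}$$

where every factor of the product is at most one. There are three cases.

*Case 1: $\tau<G\Omega$.* Since $h_i\ge h_{\min}$, all lags equal one. By (11), $V'\le G^{16+8J}\Omega^2$.

*Case 2: $\tau\ge G\Omega$, and at least $K/2$ lags are at most $G$.* These actuators have $h_i\ge\ell/G^3$. For large $n$,

$$U\ge\frac{\sqrt K\,\tau}{2G^5}\ge\frac{G^3\tau}2\ge2G^{3-\vartheta}\tau\ge2|A^n\xi|,$$

so $\bar\xi=0$. By (13), $\tau'^2\le W'+4\tau^2/G^2$ outside $\mathcal B$. Now (9) and (14) give

$$\mathsf E[V'\mathbf 1_{\mathcal B^c}]\le G^{\eta/2}(3G^{-\eta}+4G^{-2})V=o(1)V.$$

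*Case 3: more than $K/2$ lags exceed $G$.* Work outside $\mathcal B$. If $r\le r_0$, then (14) is at most

$$G^{\eta/2+2}(r_0/G)^{J/2}\le2^{J/2}G^{-1/2}.$$

If $r>r_0$, then $\tau'=\sqrt{W'}$ by (13) and $\Omega\le\tau$, so (14) is at most $G^{\eta/2}W'/\tau^2$. By (9),

$$\mathsf E[V'\mathbf 1_{\mathcal B^c}]\le(2^{J/2}G^{-1/2}+3G^{-\eta/2})V=o(1)V.$$

There is therefore an $n_0$ such that $\mathsf EV'\le V/2+C$ for each $n\ge n_0$. Since $|\xi|^2\le G^4V$, the plant is stabilized.

For $n<n_0$, use the scheme for a multiple of $n$ in $[n_0,2n_0]$. Each of its symbols meets the power constraint, so its codewords split into admissible codewords of length $n$. Letting $a_2\downarrow\varrho$, we obtain the following result.

**Proposition 3.** If $\gamma>\alpha/4$, then $K^*(n)<\infty$ for every $n$, and $\limsup_n n^{-1}\ln K^*(n)\le8\alpha$.

## V. Stabilization at Every Latency

Assume now that $\alpha<\gamma$. We build a streaming code for one link whose reliability is close to $\gamma$ and whose rate is positive uniformly in $n$. We then divide the control bits among the links.

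Choose $a>\varrho$ and $\eta\in(0,\frac14)$ with $2\ln a=(1-4\eta)\gamma$. Choose $C_A\ge1$ such that $|A^t|\le C_Aa^t$ for all $t$. Take $R\ge1$ with

$$2e^{-\gamma(R-1)^2/2}\le e^{-\gamma}(e^{\eta\gamma}-1). \tag{15}$$

Finally, take an integer $L$ so large that

$$\beta\triangleq\frac{2\ln4}{(1-4\eta)L}\le\min\Big\{\frac\eta{8R^2},\,2\gamma\Big\}.$$

None of these constants depends on $n$. Put $m=2n-1$, $N=nL$ and $p=2n\gamma/\beta\ge1$. Then $4^p=a^{2N}$.

### A. A Constant-Energy Feedback Code

The code refines an estimate, as in the Schalkwijk–Kailath scheme [17], but sends the stereographic projection of the error.

The controller has a target $\theta\in\mathbb R^m$. The actuator holds an estimate $\hat\theta$ and a scale $h>0$. With $\psi=\theta-\hat\theta$, the codeword is $\sqrt{2n\gamma}\,f$, where

$$f=\frac{(2h\psi,\ \|\psi\|^2-h^2)}{\|\psi\|^2+h^2},\qquad\|f\|=1.$$

Let $q$ be a quantizer with finitely many values, all in the ball of radius $R$. It satisfies $\|q(v)-v\|\le\eta/2$ on that ball and $q(v)=0$ outside it. The actuator computes $\tilde y=y/\sqrt{2n\gamma}$ and

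$$s=(s_1,s_0)=\beta q(\tilde y)\in\mathbb R^m\times\mathbb R .$$

It sets $\hat\theta'=\hat\theta+hs_1$ and $h'=h(1+s_0)$, and feeds back $s$. Note that $\|s\|\le\beta R\le\frac12$.

Define

$$\Phi(\psi,h)=h+\|\psi\|^2/h\ \ge\ 2\|\psi\|.$$

This function is subadditive by the Cauchy–Schwarz inequality. Its logarithm is a Busemann function of the hyperbolic half-space, and the code is a continuous analogue of noisy tree search with backtracking [18].

**Lemma 2.** From every state, one codeword gives $\mathsf E[(\Phi'/\Phi)^p]\le e^{-(1-3\eta)n\gamma}$.

*Proof.* By scaling, take $h=1$. Then $\Phi=1+\|\psi\|^2$ and $\Phi\langle f,s\rangle=2\langle\psi,s_1\rangle+(\Phi-2)s_0$. Expanding $\Phi'$ and using $\|s\|\le\frac12$ gives

$$\frac{\Phi'}\Phi=1+\frac{\|s\|^2/\Phi-\langle f,s\rangle}{1+s_0}\le1-\langle f,s\rangle+4\|s\|^2.$$

On $\{\|\tilde y\|\le R\}$ it follows that

$$(\Phi'/\Phi)^p\le\exp\big(2\eta n\gamma-2n\gamma\langle f,\tilde y\rangle\big).$$

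Since $\langle f,\tilde y\rangle$ is Gaussian with mean $1$ and variance $1/(2n\gamma)$, the right side has mean $e^{-(1-2\eta)n\gamma}$.

On the complementary event, $\Phi'=\Phi$. Using $\mathsf Ee^{\|z\|^2/4}=2^n$ and (15), its probability is at most

$$2^ne^{-n\gamma(R-1)^2/2}\le e^{-n\gamma}(e^{\eta\gamma}-1)^n\le e^{-n\gamma}(e^{\eta n\gamma}-1).$$

Add the two bounds and use $u^2+u-1\le u^3$ with $u=e^{\eta n\gamma}$. ∎

### B. Streaming Bits

Group the codewords into frames of $L$. At the start of frame $j\ge1$, the link is given a vector $b_j\in\{\pm1\}^m$ determined by the past. The target becomes $\theta_j=\sum_{l\le j}4^{-l}b_l$, and both ends add $4^{-j}$ to $h$. Before the first frame, $\hat\theta=0$ and $h=0$.

By subadditivity, this operation increases $\Phi$ by at most $\Phi(4^{-j}b_j,4^{-j})=2n4^{-j}$. Let $\Phi_j$ be the value at the end of frame $j$, with $\Phi_0=0$, and put $\varphi_j=4^j(\mathsf E\Phi_j^p)^{1/p}$. Lemma 2 and Minkowski's inequality give

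$$\varphi_j\le e^{-\eta N\gamma/p}(\varphi_{j-1}+n/2).$$

Thus $\varphi_j$ is bounded.

At the end of frame $j$, the actuator decodes all $j$ vectors afresh, by minimizing $\|\hat\theta-\sum_{l\le j}4^{-l}\hat b_l\|$. The decoded point is within $2\|\theta_j-\hat\theta\|\le\Phi_j$ of $\theta_j$. If its first wrong vector has index $l$, then some coordinate differs from that of $\theta_j$ by at least $(2-\frac23)4^{-l}$.

Put $M_j=j-l$ in this case, and $M_j=0$ if there is no error. Then $4^{M_j}\le\max\{1,4^j\Phi_j\}$, and hence

$$\sup_j\mathsf E\,a^{2NM_j}=\sup_j\mathsf E\,4^{pM_j}<\infty. \tag{16}$$

### C. Control Policy

We use the virtual-loop method of [5], with the quantizer digits divided among the actuators. Choose an integer $K_1$ with $2^{K_1}\ge2C_Aa^L$, and let $K=dK_1$. This number does not depend on $n$. Assign $K_1$ links to each state coordinate.

Let $\bar\omega_j$ be the disturbance accumulated over frame $j$, with $|\bar\omega_j|\le\bar\Omega$. The controller can compute it from the states and the feedback. Put $H=\max\{x_{\max},2\bar\Omega\}$ and $U=C_Aa^NH$. The controller runs the loop

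$$\bar x_0=x_0,\qquad\bar x_j=A^N\bar x_{j-1}+\bar\omega_j+\bar v_j .$$

Each coordinate of $\bar v_j$ is the number of the form $U\sum_{r=1}^{K_1m}\pm2^{-r}$ nearest to that coordinate of $-A^N\bar x_{j-1}$. If $|\bar x_{j-1}|\le H$, the quantization error is at most $U2^{-K_1m}\le H/2$, because $m\ge n$. By induction, $|\bar x_j|\le H$.

The signs are known at the start of frame $j$, and each link streams $m$ of them. Thus $\bar v_j=\sum_i\bar v_{i,j}$, where $\bar v_{i,j}$ depends only on the bits of link $i$ and $|\bar v_{i,j}|\le U$.

At the end of frame $j$, actuator $i$ uses its current estimates $\hat v_{i,l}^{(j)}$ of $\bar v_{i,l}$ to form

$$P_{i,j}=\sum_{l\le j}A^{N(j-l)}\hat v_{i,l}^{(j)},\qquad P_{i,0}=0 .$$

It issues the correction $P_{i,j}-A^NP_{i,j-1}$. All other corrections are zero. By (7),

$$\tilde x_{jN}=\bar x_j+\sum_i\sum_{l\le j}A^{N(j-l)}\big(\hat v^{(j)}_{i,l}-\bar v_{i,l}\big).$$

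The inner sum has norm at most $Ca^{NM_{i,j}}$, where $M_{i,j}$ is the variable $M_j$ for link $i$. By (16), $\sup_j\mathsf E|\tilde x_{jN}|^2<\infty$. This proves the following result.

**Proposition 4.** If $\gamma>\alpha$, there is a $K$ such that $(n,K)\in\mathcal S$ for every $n\ge1$.

## VI. Other Channels and a Numerical Example

### A. The Wall for Discrete Links

The number $4\gamma$ is the largest per-symbol divergence between two output laws in (2). Its counterpart for a discrete memoryless channel with transition laws $P_x$ is Burnashev's constant [19],

$$D=\max_{x,x'}D_{\mathrm{KL}}(P_x\|P_{x'})\quad\text{(in nats)}.$$

**Proposition 5.** Replace the AWGN links by independent copies of a discrete memoryless channel with $D<\infty$, used once per plant step. If $\alpha>D$, then $\mathcal S$ is empty. If $\alpha<D$, then $K^*(n)<\infty$ for every $n$.

*Proof.* For the converse, follow Appendix B with the new channel law in the definition of a trajectory. Realize each channel use as a function of its input and an independent uniform variable, and replace the zero codeword by a fixed word. The derivation of (19) is unchanged. Since $D<\infty$, all $P_x$ have the same support. The log-likelihood ratio is therefore a sum of at most $nN_T$ bounded terms with conditional means at most $D$. Chebyshev's inequality gives (20) with exponent $-nDN_T-O(\sqrt T)$, and hence $\alpha\le D$.

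For achievability, let $x,x'$ attain $D$, and choose $a_2$ and $\eta$ in Sec. IV with $(2+\eta)\ln a_2<D$. On the first $n-d$ symbols, send $x$ for up and $x'$ for down. By Stein's lemma, some test satisfies (8) for large $n$.

Since $P_x\ne P_{x'}$, some two-valued function of one output has mean $\frac12$ under $P_x$ and mean $-\frac12$ under $P_{x'}$. Apply it to the last $d$ outputs to form $\sigma_i$. The controller obtains any mean in $[-\frac12,\frac12]^d$ by randomizing these inputs independently across links. The coordinates of $\sigma_i$ are bounded by a constant independent of $n$. This changes only the constant in the first exponent of (12), and (11) still holds for large $n$. The rest of Sec. IV applies unchanged. ∎

**Remark 4.** Regard a packet with a checksum as one channel symbol. If every outcome, including acceptance of each wrong message, has positive probability, then $D$ is finite. Under perfect error detection, as assumed in [3], $D$ is infinite. The wall is thus set by the undetected errors that an erasure model omits.

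### B. Numerical Example

Take the scalar plant with $\varrho=2.1$ used in [3]. The thresholds of Theorem 1 are $-4.3$ dB and $1.7$ dB. At $0$ dB, every latency can be supported with sufficiently many actuators. However, (5) requires more than $900$ actuators at $n=20$, and more than $10^9$ at $n=50$. At $-5$ dB no number of actuators suffices, although three links already have a total Shannon capacity above $\ln\varrho$.

## VII. Conclusions

For actuators that separately decode AWGN links under per-codeword power constraints, we have located two thresholds. Redundancy can make mean-square stabilization possible above an SNR of $\frac12\ln\varrho$, and cannot do so below it. It can remove all restrictions on latency above $2\ln\varrho$, and cannot do so below it. Between these values, tolerable latency grows only logarithmically with the number of actuators.

The converses hold for every $K$, while the matching schemes use many actuators. The boundary cases, the exact growth rate of $K^*(n)$, and the exact region for a fixed small $K$ are left open.

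## Appendix A: Proof of Proposition 1

Apply Lemma 1 with $p=2$. We assign each actuator a default value for its final contribution, in the spirit of the default outputs in Cleve's coin-flipping bound [20].

Put $g_{i,T}=g_i$. Going backwards, let $g_{i,k-1}(y^{k-1})$ be the smallest median of $g_{i,k}(y^{k-1},z)$, where $z$ is standard Gaussian. These functions are finite, and they are Borel by Fubini's theorem. Define

$$\Delta_k=X+\sum_ig_{i,k}(y_i^k).$$

Then $\Delta_T=\Delta$. Since each $g_{i,0}$ is constant, (4) gives $\mathsf E\Delta_0^2\ge\frac12$.

Condition on the $\sigma$-field $\mathcal F$ generated by $S$ and all outputs before block $k$. The codewords of block $k$ are then fixed, and the variables $Z_i=g_{i,k}(y_i^k)$ are independent. Write $m_i=g_{i,k-1}(y_i^{k-1})$.

By the Neyman–Pearson lemma, a set of probability at least $\frac12$ under $\mathcal N(0,I)$ has probability at least $Q(\|c\|)$ under $\mathcal N(c,I)$. Therefore

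$$\Pr[Z_i\ge m_i\mid\mathcal F]\ge\epsilon_n,\qquad\Pr[Z_i\le m_i\mid\mathcal F]\ge\epsilon_n. \tag{17}$$

Suppose $\mathsf E[\Delta_k^2\mid\mathcal F]<\infty$. By independence, each $Z_i$ then has a finite conditional mean $\mu_i$ and variance $\sigma_i^2$. Cantelli's inequality and (17) give

$$(m_i-\mu_i)^2\le\chi\sigma_i^2,\qquad\chi\triangleq(1-\epsilon_n)/\epsilon_n .$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}
\Delta_{k-1}^2&\le\Big(\Big|X+\sum_i\mu_i\Big|+\sqrt\chi\sum_i\sigma_i\Big)^2\\
&\le(1+K\chi)\Big[\Big(X+\sum_i\mu_i\Big)^2+\sum_i\sigma_i^2\Big]=(1+K\chi)\,\mathsf E[\Delta_k^2\mid\mathcal F].
\end{aligned}$$

The final bound is trivial when the conditional second moment is infinite. Taking expectations and iterating gives

$$\tfrac12\le(1+K\chi)^T\,\mathsf E\Delta^2\le C\big[(1+K\chi)\varrho^{-2n}\big]^T.$$

Letting $T\to\infty$ proves (5). ∎

## Appendix B: Proof of Proposition 2

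Apply Lemma 1. Fix an integer $J\ge1$ and let $T$ be large. We first find a short interval in which the last undecided actuator becomes decided. This resembles the bivalence arguments of distributed computing [21]. Since the contributions here are real and may settle gradually, we use several scales.

*Step 1: Forks.* Call a random sequence $(c_k,y_k)_{k\le T}$ a *trajectory* if, for every $k$, $\|c_k\|^2\le2n\gamma$ and $y_k-c_k$ is standard Gaussian and independent of $(c^k,y^{k-1})$. An *$s$-fork* is a pair of trajectories on one probability space whose outputs $y,y'$ agree in the first $s$ blocks. No other condition is placed on their joint law. Define

$$\phi(s,\delta)=\max_i\ \sup_{s\text{-forks}}\Pr\big[|g_i(y)-g_i(y')|\ge\delta\big],\qquad\delta_j=\frac{(2K)^{-j}}{4K}.$$

The function $\phi$ is nonincreasing in both arguments, and $\phi(T,\delta)=0$ for $\delta>0$.

Take two independent copies of the closed loop. On each link they form a $0$-fork. By (4), their values of $X$ differ by at least $1$ with probability at least $\frac12$, while both values of $\Delta$ tend to zero in probability. For large $T$, their sums $\sum_ig_i$ thus differ by at least $\frac12$ with probability greater than $\frac14$. A union bound gives $\phi(0,\delta_0)>\delta_0$.

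It follows that

$$\tau_j=\max\{s\in\{0,\dots,T\}:\phi(s,\delta_j)>\delta_j\}$$

is well defined, and $0\le\tau_0\le\dots\le\tau_J<T$. Choose $j<J$ with $\tau_{j+1}-\tau_j\le T/J$. With $s=\tau_j$ and $t=\tau_{j+1}+1$, we have

$$\phi(s,\delta_j)>\delta_j,\qquad\phi(t,\delta_{j+1})\le\delta_{j+1},\qquad0<t-s\le T/J+1. \tag{18}$$

*Step 2: Two modified runs.* By (18), there are an index $i$ and an $s$-fork with $\Pr[|g_i(y)-g_i(y')|\ge\delta_j]>\delta_j$. Independently of this fork, draw $S$ and the noises $z_{l,k}$ for $l\ne i$. Use them in two runs of the system, defined as follows.

- Link $i$ outputs $y$ in the first run and $y'$ in the second, whatever the controller sends.
- For $s<k\le t$, each link $l\ne i$ carries the zero codeword and outputs $z_{l,k}$.
- In all other blocks, link $l\ne i$ carries the controller's codeword, computed from $S$ and the earlier outputs of that run.

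All outputs of the two runs coincide through block $s$. On each link $l\ne i$ they coincide through block $t$. On such a link, each run is a trajectory, because its codewords are admissible and its noise is fresh. The two runs therefore form a $t$-fork on that link.

By (18), the two values of $g_l$ differ by $\delta_{j+1}$ or more with probability at most $\delta_{j+1}$. Since $K\delta_{j+1}=\delta_j/2$, the two values of $\Delta$ differ by at least $\delta_j/2$ with probability at least $\delta_j/2$.

Put $\delta=\delta_J/4$, which does not depend on $T$. One of the two runs, with law $\mathbb Q$, then satisfies

$$\mathbb Q[|\Delta|\ge\delta]\ge\delta. \tag{19}$$

*Step 3: Change of measure.* Regard $\mathbb Q$ as the joint law of $S$, all outputs, and the codewords $c_k$ of the trajectory used on link $i$. Under $\mathbb Q$, each block is generated in two stages. First $c_k$ is drawn from its conditional law given $(c^{k-1},y_i^{k-1})$. Then the $K$ outputs are drawn as independent Gaussian vectors centered at the codewords used in the run.

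Let $\mathbb P$ draw $S$ and each $c_k$ by the same rules, but center every output at the controller's codeword. The variables $c_k$ then have no effect on the outputs, so under $\mathbb P$ the pair consisting of $S$ and the outputs has the true closed-loop law.

Let $\tilde c_{l,k}$ be the codeword used in the run minus the controller's codeword. Then $\|\tilde c_{l,k}\|^2\le8n\gamma$, and $\tilde c_{l,k}$ vanishes except for at most

$$N_T=T+K(T/J+1)$$

pairs $(l,k)$. With $z_{l,k}$ denoting the noise under $\mathbb Q$,

$$\ln\frac{d\mathbb Q}{d\mathbb P}=\frac12\sum_{l,k}\|\tilde c_{l,k}\|^2+\sum_{l,k}\langle\tilde c_{l,k},z_{l,k}\rangle .$$

The first term is at most $4n\gamma N_T$. Under $\mathbb Q$, the second is a martingale sum with variance at most $8n\gamma N_T$. By Chebyshev's inequality, it exceeds $4\sqrt{n\gamma N_T/\delta}$ with probability at most $\delta/2$. Together with (19), this gives

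$$\mathbb P[|\Delta|\ge\delta]\ge\frac\delta2\exp\Big(-4n\gamma N_T-4\sqrt{n\gamma N_T/\delta}\Big). \tag{20}$$

By (4) and Markov's inequality, the left side is at most $C\delta^{-p}\varrho^{-pnT}$. Letting $T\to\infty$ gives $p\ln\varrho\le4\gamma(1+K/J)$. Letting $J\to\infty$ proves (6). ∎
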